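# Near-optimal bounds for the Chvátal-Gomory rank of hypertruncated cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta and Stauffer considered the convex hull of a uniform matroid polytope and one point on the diagonal of $[0,1]^n$. They placed the largest Chvátal-Gomory rank in this family between roughly $0.368n$ and $0.594n$. We develop an arithmetic lower bound technique and prove that, for large $n$, this rank lies between $0.426n$ and $(\pi^2/9-2/3+o(1))n<0.430n$. For the relaxations that bound the sum of every $\ell$ coordinates by an integer $d<\ell$, the same technique determines exactly which integral cardinality inequalities hold after each round.

## 1. Introduction

For a rational polytope $P\subseteq\mathbb R^n$, the *Chvátal-Gomory closure* is

$$P':=\{x : ax\le\lfloor\max_{z\in P}az\rfloor\ \text{ for all }a\in\mathbb Z^n\}.$$

Put $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. These sets are rational polytopes, and they reach the integral hull $P_I$ after finitely many steps [3, 11]. The number of steps is the *rank* $\operatorname{rk}(P)$. For $P\subseteq[0,1]^n$, Eisenbrand and Schulz [6] proved $\operatorname{rk}(P)=O(n^2\log n)$. Rothvoß and Sanità [10] found examples of rank $\Omega(n^2)$, and a recent preprint of Del Pia [5] gives a quadratic upper bound.

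The examples in [10] have exponentially large coefficients. We study how slowly the procedure can approach a single cardinality constraint. Let $e$ be the all-one vector. For integers $1\le d<n$ and rational $\lambda\in[0,1)$ define

$$U:=\{x\in[0,1]^n: ex\le d\},\qquad H(n,d,\lambda):=\operatorname{conv}(U\cup\{\lambda e\}).$$

These polytopes were introduced in [9] and are called *hypertruncated cubes* in [2]. Their integral hull is $U$. Building on a method of Chvátal, Cook, and Hartmann [4], Pokutta and Stauffer showed:

**Lemma 1.1.** [9, Lemma 3.1] *If $\lambda=1-1/m$ for an integer $m\ge2$, then $\operatorname{rk}(H(n,d,\lambda))\ge d\ln(\lambda n/d)$.*

With $\mathfrak e$ denoting Euler's number, the best parameters give about $n/\mathfrak e\approx0.368n$. The authors of [9] asked how close this is to the true rank, and derived an upper bound of about $0.594n$ from [4, Theorem 9.1]. The general linear bounds of [1, 6] apply too, but with larger constants. We know of no improvement of either estimate. Our main result reduces their ratio from more than $1.6$ to less than $1.01$.

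**Theorem 1.2.** *For all sufficiently large $n$,*

$$0.426\,n\ \le\ \max_{d,\lambda}\operatorname{rk}(H(n,d,\lambda))\ \le\ \Big(\frac{\pi^2}{9}-\frac23+o(1)\Big)n\ <\ 0.430\,n.$$

We do not determine the exact constant. Lemma 1.1 follows a point that shrinks geometrically along the diagonal. We follow points off the diagonal that have small denominators, because rounding moves them more slowly. The upper bound uses cuts that single out the largest and the smallest coordinate.

Section 2 presents the lower bound technique, and Section 3 proves Theorem 1.2. In Section 4 we show that the technique is exact for relaxations by cardinality constraints and for hypertruncated cubes with $\lambda=1/m$.

## 2. An arithmetic technique for establishing lower bounds

Call a rational polytope $P$ *admissible* if $U\subseteq P\subseteq[0,1]^n$ and $P$ is invariant under permutations of the coordinates. If $P$ is admissible, so is $P'$.

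A *profile* is a nondecreasing concave function $F:\{0,\dots,n\}\to\mathbb R$ with $F(0)=0$. For integers $p\ge0$ and $q\ge1$, let $x(p,q,F)$ be the point with coordinates

$$x_k=\frac{p+F(k)-F(k-1)}{q}.$$

These coordinates are nonincreasing. For an integer $0\le j\le d$ we write $x(p,q,j)$ when $F(k)=\min\{k,j\}$. Thus $x(p,q,0)=\frac pq e$, and $x(0,1,d)$ is a vertex of $U$.

The next lemma rests on the fact that rounding down a multiple of $1/q$ loses at most $1-1/q$. For half-integral points this idea goes back to [4].

**Lemma 2.1.** *Let $P$ be admissible and contain the points $x(p_i,q_i,F_i)$, $i=1,\dots,m$, which need not be distinct. Put $p=\sum_ip_i$ and $q=\sum_iq_i$. Let $F$ be a profile, and let $1\le r\le n$ be such that $F$ and all $F_i$ are constant on $\{r,\dots,n\}$. Suppose that*

*(a) $F(k)\le\sum_i\lfloor F_i(k)\rfloor$ for all $k$,*

*(b) $F(r)\le\sum_i(\lfloor F_i(r)\rfloor-q_i+1)$,*

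*(c) $r\le d$ or $pr+F(r)\le qd$.*

*Then $x(p,q,F)\in P'$.*

*Proof.* Write $x=x(p,q,F)$. Condition (a) for $k=1$ gives $x\in[0,1]^n$, and then (c) gives $x_1+\dots+x_r\le d$. Let $a\in\mathbb Z^n$ and $\beta=\lfloor\max_{z\in P}az\rfloor$. We must show $ax\le\beta$. Sorting $a$ into nonincreasing order preserves $\beta$ and does not decrease $ax$, so assume $a_1\ge\dots\ge a_n$.

If $a_r\le0$, set the coordinates of $x$ after the $r$-th to zero. This gives $\tilde x\in U$ with $ax\le a\tilde x$. Since $U\subseteq P$ is integral, $a\tilde x\le\beta$.

If $a_r\ge1$, let $k_l$ be the number of indices $k\le r$ with $a_k\ge l$. Every profile $G$ that is constant from $r$ on satisfies

$$\sum_k a_k\,(G(k)-G(k-1))=G(r)+\sum_{l\ge2}G(k_l).$$

Hence $q_i(\beta+1)>p_i\,ae+F_i(r)+\sum_{l\ge2}F_i(k_l)$, and by integrality

$$q_i\beta\ \ge\ p_i\,ae+\lfloor F_i(r)\rfloor-q_i+1+\sum_{l\ge2}\lfloor F_i(k_l)\rfloor .$$

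Summing over $i$ and using (a) and (b), we get $q\beta\ge p\,ae+F(r)+\sum_{l\ge2}F(k_l)=q\,ax$. $\square$

**Corollary 2.2.** *Let $P$ be admissible.*

*(i) If $x(p,q,j)\in P$ and $t(q-1)\le j$, then $x(p,q,j-t(q-1))\in P^{(t)}$.*

*(ii) If $\frac pqe\in P$, then $x(p,q+1,d)\in P$. If moreover $q$ divides $d$, then $\frac p{q+1}e\in P^{(d/q)}$.*

*Proof.* For (i), apply Lemma 2.1 repeatedly with $m=1$ and $r=d$. For (ii), note that $x(p,q+1,d)$ is a convex combination of $\frac pqe$ and $x(0,1,d)$, and use (i). $\square$

For the passage from $\frac pqe$ to $\frac p{q+1}e$, the geometric progression of [9] accounts for about $d\ln(1+1/q)$ rounds. Corollary 2.2 accounts for $d/q$.

## 3. Constructing a nearly optimal lower bound

We gain further rounds by changing the denominator before the point returns to the diagonal. This is where nonintegral profiles are needed.

**Lemma 3.1.** *Let $P$ be admissible and $n\ge2d$. Let $p\ge2$ and $0\le j<d$ be integers such that*

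$$h=\frac{(p-1)j}{p}\qquad\text{and}\qquad t=\frac{2(d-j)}{p(p+1)}$$

*are integers and $t\le j$. If $x(p+1,p+3,h)\in P$, then $x(p,p+2,j-t)\in P^{(t)}$.*

*Proof.* Take the convex combination of $x(p+1,p+3,h)$ and $x(0,1,d)$ with weights proportional to $p(p+3)$ and $2$. It equals $x(p,p+2,G)$, where

$$G(k)=\frac{p\min\{k,h\}+2\min\{k,d\}}{p+1}.$$

We have $G(j)=j$, so $G(k)\ge k$ for $k\le j$ by concavity. Between $j$ and $d$ the slope of $G$ is $2/(p+1)$. From $d$ on, $G$ equals $j+pt\le d$.

Put $\mu=\lceil(p+1)/2\rceil$ and $r=j+\mu pt$. Then $d\le r\le\frac{p+2}{p+1}d\le n$. For $0\le s\le t$ define the profile

$$F_s(k)=\min\Big\{k,\ \ j-s+\frac{k-j+s}{\mu},\ \ j+pt-(p+1)s\Big\}.$$

For $k\ge r$ the third term is the minimum. The description of $G$ shows that $F_0\le G$ and $F_0(r)=G(r)$.

The first and third terms are integers. The second is a multiple of $1/\mu$, and it decreases by $1-1/\mu$ when $s$ increases by one. Therefore

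$$F_{s+1}\le\lfloor F_s\rfloor,\qquad F_{s+1}(r)=F_s(r)-(p+1).$$

Moreover, $pr+F_s(r)\le\frac{p(p+2)}{p+1}d+d\le(p+2)d$. So Lemma 2.1, with $m=1$ and $q=p+2$, takes us from $G$ to $F_1$ in one round, and from $F_s$ to $F_{s+1}$ in each further round. Finally, $F_t(k)=\min\{k,j-t\}$. $\square$

**Theorem 3.2.** *There is an integer $D$ such that $\operatorname{rk}(H(n,d,\lambda))>1.2783\,d$ whenever $D$ divides $d$, $n>3d$, and $\lambda\ge5120/5121$.*

*Proof.* Define rational numbers by $h_2=0$ and

$$t_p=\frac{2(1-h_p)}{p^2+p+2},\qquad h_{p+1}=\frac{p-1}{p}(h_p+t_p)\qquad(2\le p\le9).$$

To five decimals they are:

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $h_p$ | 0 | .12500 | .16667 | .18182 | .18636 | .18612 | .18359 | .17995 | .17580 |
| $t_p$ | .25000 | .12500 | .07576 | .05114 | .03698 | .02806 | .02207 | .01783 | |

Choose $D$ so that all $h_pd$ and $t_pd$, and all numbers of rounds below, are integers. The polytope contains $\frac{5120}{5121}e$. We follow this point through four stages.

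1. Apply Corollary 2.2(ii) with $p=10\cdot2^i$ and $q=p+1$, for $i=9,\dots,1$. We reach $\frac{10}{11}e$ after $\sum_{i=1}^9d/(10\cdot2^i+1)>0.0966\,d$ rounds.
2. By Corollary 2.2, we reach $x(10,12,h_{10}d)$ after another $(1-h_{10})d/11>0.0749\,d$ rounds.
3. Apply Lemma 3.1 for $p=9,\dots,2$ with $j=(h_p+t_p)d$. The recursion gives $h=h_{p+1}d$, $t=t_pd$ and $j-t=h_pd$. We reach $x(2,4,0)=\frac12e$ after another $\sum_pt_pd>0.6068\,d$ rounds.
4. By Corollary 2.2(ii), we reach $\frac13e$ after another $d/2$ rounds.

Since $n>3d$, the point $\frac13e$ is not in $U$. $\square$

Taking the largest multiple $d$ of $D$ with $3d<n$ gives rank at least $0.4261n-O(1)$. This proves the lower bound in Theorem 1.2.

We now show that little more can be gained. Write $H=H(n,d,\lambda)$, and for $x\in[0,1]^n$ put

$$y=\min_ix_i,\qquad w=1-\max_ix_i,\qquad L_{K,M}(x)=(ex-ny)+Ky-Mw.$$

Let $[K,M,b]$ denote the inequality $L_{K,M}(x)\le b$. For integers $K\le n$ and $M\ge0$, the function $L_{K,M}$ is the maximum over $i,j$ of the integral affine functions $ex-(n-K)x_i+Mx_j-M$. So if $b$ is an integer and $L_{K,M}<b+1$ on a polytope $R$, then $[K,M,b]$ holds on $R'$. We call this step *rounding*. Note also that $[K,0,b]$ implies $Ky\le b$.

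**Lemma 3.3.** *Let $[K,M,b]$ hold on a polytope $R\subseteq H$, where $1\le K\le n$, $M\ge0$ and $b\ge d$ are integers. Then the following inequalities hold on $R'$:*

*(i) $[K+v,0,b+u-1]$, if $M=0$ and $u,v$ are positive integers with $b/K<u/v$ and $K+v\le n$;*

*(ii) $[K,M+1,b-1]$, if $b>d$;*

*(iii) $[K,M-1,b]$, if $M\ge1$;*

*(iv) $[K+1,M-1,b]$, if $M\ge1$, $K<n$, and $Ky<b$ on $R$.*

*Proof.* In each case we check the strict inequality needed for rounding.

(i) We have $vy\le vb/K<u$.

(ii) If $w>0$, then $L_{K,M}-w<b$. If $w=0$, then $x\in U$ because $\lambda<1$, and so $L_{K,M}(x)\le ex\le d<b$.

(iii) If $w<1$, then $L_{K,M}+w<b+1$. Otherwise $x=0$, and $L_{K,M-1}(0)\le0$.

(iv) If $y+w<1$, then $L_{K,M}+y+w<b+1$. Otherwise $y+w=1$ and $x=ye$, so $L_{K,M}(x)\le Ky<b$. $\square$

Steps (ii) and (iv) change $M$ in opposite directions. We run them in parallel and then average.

**Lemma 3.4.** *Let $p\ge2$ and $1\le K\le n-p-1$ be integers. Suppose that on a polytope $R\subseteq H$ we have*

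$$[K,p,d+p],\qquad (K+p)y\le d,\qquad y<\frac{p+1}{p+3}.$$

*Then $[K+p+1,p,d+p]$ holds on $R^{(p)}$.*

*Proof.* Applying Lemma 3.3(ii) $p-1$ times gives $[K,2p-1,d+1]$ on $R^{(p-1)}$. Applying (iv) instead gives $[K+p-1,1,d+p]$ on the same polytope. The average of the two is

$$\Big[K+\frac{p-1}2,\ p,\ d+\frac{p+1}2\Big].$$

Adding $\frac{p+3}2y<\frac{p+1}2$ yields $L_{K+p+1,p}<d+p+1$. One more rounding finishes the proof. $\square$

**Theorem 3.5.** *Let $\gamma=\pi^2/9-2/3$. For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $\operatorname{rk}(H(n,d,\lambda))\le(\gamma+\varepsilon)n+c_\varepsilon$ for all $n,d,\lambda$.*

*Proof.* We derive $[K,0,d]$ for increasing $K$, until we reach $[n,0,d]$, which is $ex\le d$. The convex function $L_{d+1,0}$ is less than $d+1$ on $U$ and at $\lambda e$, so $[d+1,0,d]$ holds on $H'$. By Lemma 3.3(i) with $u=1$, one round raises $K$ to $\min\{K+v,n\}$ whenever $K>vd$. We call this a *basic step*.

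Assume $\varepsilon<1$ and fix an integer $p_0\ge2/\varepsilon$. Since $\frac{p+3}{p+1}>\frac{p+1}p$ for $p\ge2$, there is $\eta\in(0,\varepsilon)$ with

$$\frac{\frac{p+3}{p+1}-\eta}{1+2\eta}\ge\frac{p+1}p\qquad(2\le p\le p_0).\tag{1}$$

Fix an integer $N\ge\max\{p_0+1,\,1/(\varepsilon\eta^2)\}$. Below, $O(1)$ depends only on $\varepsilon$. If $d<p_0N/\eta$, basic steps give rank at most $n/3+O(1)$, which suffices. So assume $d\ge p_0N/\eta$.

Let $I_p=[1+\frac2{p+1},1+\frac2p]$. Subdivide $I_2\cup\dots\cup I_{p_0}$ at all fractions with denominator at most $N$. Each resulting interval $[v/u,v'/u']$, written in lowest terms, lies in one $I_p$. By the standard properties of Farey fractions, its length is $1/(uu')\le1/N$. Put $K=\lfloor dv/u\rfloor+1$ and $K'=\lfloor dv'/u'\rfloor+1$. Call the interval *good* if $u'\ge1/\eta$ and $K'\le n-4\eta d$.

*Claim. For a good interval in $I_p$, we can pass from $[K,0,d]$ to $[K',0,d]$ in at most $\frac p{p+1}(K'-K)+5p$ rounds.*

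The inequality $[K,0,d]$ implies both $[K-p,p,d+p]$ and $y<\frac{p+1}{p+3}$. Starting from there, we apply Lemma 3.4 until the first parameter is at least $K'$. That parameter never exceeds $K'+p\le n$. It remains to check the second hypothesis of the lemma. For an application that begins after $s$ rounds, it reads

$$\Big(K+s\frac{p+1}p\Big)y\le d.\tag{2}$$

Here $s\le d/(uu')+p$, so $su\le2\eta d$ and $sv\le4\eta d$. As $d/K<u/v$, we may apply Lemma 3.3(i) with this $u,v$ in each of the same $s$ rounds. This gives $[K+sv,0,d+s(u-1)]$, and hence $y\le\frac{d+s(u-1)}{K+sv}$. Using $Ku-dv\le u\le\eta d$ and (1), we find

$$\frac{d(K+sv)}{d+s(u-1)}=K+s\,\frac{K-(Ku-dv)}{d+s(u-1)}\ \ge\ K+s\,\frac{K-\eta d}{(1+2\eta)d}\ \ge\ K+s\frac{p+1}p .$$

This proves (2). We obtain $[K',p,d+p]$ within $\frac p{p+1}(K'-K)+2p$ rounds. Then $p$ applications of Lemma 3.3(ii) and $2p$ applications of (iii) give $[K',0,d]$. The claim follows.

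We use the claim on all good intervals and basic steps elsewhere. Below $\min\{n,2d+1\}$, basic steps have to cover three ranges of $K$:

- The range below $(1+\frac2{p_0+1})d$ has length at most $\varepsilon d$.
- At most $\eta^{-2}$ intervals have $u'<1/\eta$. Together they contribute at most $\varepsilon d+O(1)$.
- The intervals with $K'>n-4\eta d$ contribute at most $(4\eta+1/N)d+O(1)\le5\varepsilon d+O(1)$.

Beyond $2d$ a basic step raises $K$ by two, and beyond $3d$ by three. Define $\theta=\frac p{p+1}$ on the interior of $I_p$ for $p\ge1$, and $\theta=\frac13$ on $(3,\infty)$. We have shown

$$\operatorname{rk}(H)\le d\int_1^{n/d}\theta+7\varepsilon d+O(1).$$

Now

$$\int_1^3\theta=\sum_{p\ge1}\frac2{(p+1)^2}=\frac{\pi^2}3-2=3\gamma .$$

Since $\theta\ge\frac12>\gamma$ to the left of $3$ and $\theta<\gamma$ to the right, $\int_1^\nu\theta\le\gamma\nu$ for all $\nu\ge1$. Thus $\operatorname{rk}(H)\le(\gamma+7\varepsilon)n+O(1)$, and we rescale $\varepsilon$. $\square$

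As $\gamma=0.42995\ldots$, the proof of Theorem 1.2 is complete.

*Remark 3.6.* In [9, Theorem 3.5], a further $n-1$ rounds are gained by adjoining a polytope in which $\frac12e$ survives that long. This argument needs $\lambda\le\frac12$, so it does not combine with Theorem 3.2. For $\lambda=\frac12$, Lemma 1.1 gives at most $n/(2\mathfrak e)$. The argument as written in [9] therefore yields the constant $1+1/(2\mathfrak e)$ rather than $1+1/\mathfrak e$. The existence statement of that theorem remains true by [10].

## 4. Determining integrality gaps round by round

We finish with relaxations for which Lemma 2.1 loses nothing. Write $x(T)=\sum_{i\in T}x_i$. For an integer $d<\ell\le n$ let

$$C_\ell:=\{x\in[0,1]^n: x(T)\le d\ \text{ whenever }|T|=\ell\}.$$

For integers $k\ge\ell$ define

$$g_0(k)=\frac{dk}\ell,\qquad g_{t+1}(k)=\min_{\ell\le l\le k}\frac kl\lfloor g_t(l)\rfloor .$$

Note that $g_t(k)/k$ is nonincreasing in $k$. The recursion describes a classical derivation (cf. [3, 4]): round the inequalities for sets of size $l$, then average them over a set of size $k$. For the edge relaxation of a clique, where $d=1$ and $\ell=2$, it gives the known rank $\lceil\log_2(n-1)\rceil$ (see [8]). We show that this derivation is optimal for all $d$ and $\ell$ and every integral right-hand side.

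**Theorem 4.1.** *Let $P\subseteq C_\ell$ be admissible and contain $x(p,q,j)$ whenever $0\le p<q$, $0\le j\le d$ and $p\ell+j=qd$. Let $|T|=k\ge\ell$ and $b\in\mathbb Z$. Then $x(T)\le b$ is valid for $P^{(t)}$ if and only if $b\ge g_t(k)$.*

The hypothesis holds for $P=C_\ell$. It also holds for $P=H(n,d,1/m)$ and $\ell=md\le n$, where $m\ge2$ is an integer. In that case $j\in\{0,d\}$, and the required points lie on the segment from $\frac1me$ to $x(0,1,d)$.

The proof moves the edges of a lattice polygon by one lattice step per round, as in the peeling of polygons in [7]. New edges are inserted by the Hirzebruch-Jung continued fraction algorithm.

*Proof.* Rounding and averaging show that $x(T)\le g_t(|T|)$ on $P^{(t)}$. We prove the converse.

Put $\det((q,p),(k,b))=qb-pk$. A *chain* consists of integer vectors $v_i=(q_i,p_i)$ with $0\le p_i<q_i$ and integers $j_i$, for $0\le i\le m$, such that

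$$v_0=(1,0),\quad\det(v_{i-1},v_i)=1,\quad q_0<\dots<q_m,\quad d=j_0>\dots>j_m=0.$$

Consecutive lines $\det(v_{i-1},\cdot)=j_{i-1}$ and $\det(v_i,\cdot)=j_i$ meet in a lattice point $u_i$, called a *corner*. We also require the first coordinates of the corners to satisfy $\ell\le k_1\le\dots\le k_m$. The graph of

$$f(k)=\max_i\frac{p_ik+j_i}{q_i}$$

then follows these lines in order. We show by induction that for each $t$ there is a chain with two properties:

(A) $x(p_i,q_i,j_i)\in P^{(t)}$ for all $i$.

(B) For integers $k\ge\ell$ and $b\ge f(k)$ we have $g_t(k)\le b$.

This suffices. If $b<g_t(k)$, then $b<f(k)$ by (B), so the first $k$ coordinates of some point in (A) sum to more than $b$.

*Completing a chain.* Let $u,v,v^*$ be lattice points with positive first coordinates such that $\det(v,v^*)=1$ and $\det(v,u)>0\ge\det(v^*,u)$. Put $z_0=v$ and $z_1=v^*+cv$, with $c\ge0$ the least integer for which $\det(z_1,u)\ge0$. While $\det(z_i,u)>0$, put $z_{i+1}=c_iz_i-z_{i-1}$, with $c_i$ the least integer for which $\det(z_{i+1},u)\ge0$.

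The numbers $\det(z_i,u)$ decrease strictly to zero, each $c_i$ is at least $2$, and $\det(z_i,z_{i+1})=1$. In both uses below, $z_1$ has a larger first coordinate than $z_0$, so the first coordinates increase throughout. The slopes of the $z_i$ therefore increase from that of $v$ to that of $u$. In particular, each $z_i$ is a nonnegative integer combination of $v$ and $v^*$. We attach the value $j=\det(z_i,u)$ to $z_i$, so that all new corners equal $u$.

*The case $t=0$.* Use this construction with $u=(\ell,d)$, $v=(1,0)$ and $v^*=(1,1)$. Property (A) is the hypothesis on $P$. Property (B) holds since $f(k)\ge dk/\ell$.

*A strict form of (B).* Suppose that (B) holds at time $t$. We show that for integers $k\ge\ell$ and $b$,

$$b>f(k)\quad\Longrightarrow\quad g_t(k)<b.\tag{3}$$

If $k<k_1$, then $f(k)=d$, and (B) gives $g_t(k)\le d<b$. Otherwise let $i$ be the largest index with $k_i\le k$. Let $z=u_i+sv_i$, with $s\ge0$ the largest integer for which the first coordinate of $z$ is at most $k$. Then $z$ lies on the graph of $f$.

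Write $(k,b)-z=\alpha v_i+\beta(v_i-v_{i-1})$ with integers $\alpha,\beta$. Since $b>f(k)$, we have $\beta\ge1$. The first coordinate of this difference is less than $q_i$, so $\alpha\le0$. Consequently

$$\det(z,(k,b))=-\alpha j_i+\beta(j_{i-1}-j_i+s)>0 .$$

Thus $z$ has slope less than $b/k$. Property (B) at $z$ and the monotonicity of $g_t(k)/k$ give (3).

*The induction step.* Put $j_i'=j_i-q_i+1$. These numbers decrease strictly, with $j_0'=d$ and $j_m'<0$. The shifted lines $\det(v_i,\cdot)=j_i'$ have corners

$$u_i'=u_i+v_i-v_{i-1}-(0,1).$$

The vector $v_{i-1}+v_{i+1}$ is an integer multiple of $v_i$, and the factor is at least $2$. So the differences $q_i-q_{i-1}$ are nondecreasing, and the corners $u_i'$ are again in order.

Let $h$ be the first index with $j_h'\le0$. Keep $(v_i,j_i')$ for $i<h$, and complete the chain with $u=u_h'$, $v=v_{h-1}$ and $v^*=v_h$. Each pair $(v,j)$ of the new chain is a nonnegative integer combination of the pairs $(v_i,j_i')$. Lemma 2.1 with $r=d$ therefore gives (A) at time $t+1$. Its condition (a) holds because $j\mapsto\min\{k,j\}$ is nondecreasing and subadditive for $j\ge0$.

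For (B), let $(k,b)$ with $k\ge\ell$ be a lattice point on or above the new graph. If $k$ is at most the first coordinate of $u$, then $(k,b)$ lies on or above all shifted lines. Hence $b+1>f(k)$, and (3) gives $g_{t+1}(k)\le\lfloor g_t(k)\rfloor\le b$. This applies in particular to $u$ itself. For larger $k$, the point lies on or above the last line of the new chain, which joins the origin to $u$. So $g_{t+1}(k)\le b$ follows from the monotonicity of $g_{t+1}(k)/k$. $\square$

Recall that $P\subseteq[0,1]^n$ is *monotone* if $0\le z\le x\in P$ implies $z\in P$. Theorem 4.1 gives the worst integrality gap of such polytopes after each round, up to rounding to an integer, in terms of the integral optimum and the 1-norm of the objective.

**Corollary 4.2.** *Let $P$ be monotone and $c\in\mathbb Z_+^n$, with $d=\max_{x\in P_I}cx\ge1$ and $k=\|c\|_1>d$. Define $g_t$ with $\ell=d+1$. Then for all $t\ge0$,*

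$$\Big\lceil\max_{x\in P^{(t+1)}}cx\Big\rceil\le\lceil g_t(k)\rceil .$$

*For each $k>d\ge1$, one monotone polytope with $n=k$ and $c=e$ attains equality for all $t$.*

*Proof.* Write $cx$ as a sum of $k$ coordinates, with repetitions. By monotonicity, any $d+1$ of these terms sum to less than $d+1$ on $P$, and hence to at most $d$ on $P'$. Rounding and averaging over sublists of terms give the bound.

For equality take

$$P_*=\Big\{x\in[0,1]^n: x(T)\le d+\frac d{d+1}\ \text{ whenever }|T|=d+1\Big\}.$$

It contains $x(p,p+1,d)$ for $0\le p\le d$. By Corollary 2.2, the closure $P_*'\subseteq C_{d+1}$ contains $x(p,p+1,d-p)$ for these $p$. Any point $x(p,q,j)$ required in Theorem 4.1 is a convex combination of $x(d-j,d-j+1,j)$ and $x(d,d+1,0)$. So the theorem applies to $P_*'$. $\square$

The time at which a given diagonal point is cut off has an explicit form. For a reduced fraction $\lambda=p/q\in(0,1)$, let $\lambda^+=p'/q'$ be its right parent in the Stern-Brocot tree, defined by $p'q-pq'=1$ and $0<q'<q$. Set $\kappa(1)=1$, $\tau(1)=0$, and

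$$\kappa(\lambda)=\frac q{q-1}\kappa(\lambda^+),\qquad\tau(\lambda)=\tau(\lambda^+)+\kappa(\lambda)(\lambda^+-\lambda).$$

**Theorem 4.3.** *For every rational $\lambda\in(0,1)$ there is an integer $D$ with the following property. If $D$ divides $d$ and $n>\kappa(\lambda)d$, then $\lambda e\in C_{d+1}^{(t)}$ if and only if $t<\tau(\lambda)d$.*

*Proof.* Let $1=\lambda_0>\dots>\lambda_s=\lambda$ be the sequence with $\lambda_i=\lambda_{i+1}^+$. Write $\lambda_i=p_i/q_i$ in lowest terms and $v_i=(q_i,p_i)$. Put

$$m_i=\frac{\kappa(\lambda_i)d}{q_i},\qquad t_i=\frac{m_i}{q_{i+1}-1}=(\tau(\lambda_{i+1})-\tau(\lambda_i))d,$$

and choose $D$ so that all these numbers are integers. Then $m_0=d$, $m_{i+1}=t_iq_i\le m_i$, and

$$m_iv_i+t_i(q_i,p_i-1)=m_{i+1}v_{i+1}.\tag{4}$$

Let the pair $(k,b)$ stand for the inequalities $x(T)\le b$ with $|T|=k$. If $b/k<\lambda_i$, one round of averaging and rounding adds $(q_i,p_i-1)$ to the pair, and its ratio stays below $\lambda_i$. We start with $(d+1,d)=m_0v_0+(1,0)$. By (4), we reach $m_sv_s+(1,0)$ after $\tau(\lambda)d$ rounds. This pair has first coordinate $\kappa(\lambda)d+1\le n$, and it cuts off $\lambda e$.

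Conversely, we claim that for $i<s$ the polytope $P_*^{(\tau(\lambda_i)d)}$ contains $x(p,q,m_i)$ for both $(q,p)=v_{i+1}$ and $(q,p)=v_{i+1}-v_i$. For $i=0$ both points have the form $x(p,p+1,d)$ with $p\le d$, so they lie in $P_*$.

Suppose the claim holds for $i$. By Corollary 2.2(i), after $t_i$ further rounds the third parameters of the two points become $0$ and $m_{i+1}$, respectively. The first point is then $\lambda_{i+1}e$. If $i+1<s$, both $v_{i+2}$ and $v_{i+2}-v_{i+1}$ equal $v_{i+1}-v_i$ plus a nonnegative multiple of $v_{i+1}$, so convexity gives the claim for $i+1$. At the end we obtain $\lambda e\in P_*^{(\tau(\lambda)d)}\subseteq C_{d+1}^{(\tau(\lambda)d-1)}$. $\square$

For example, $\tau(2/3)=1/2$, $\tau(3/5)=5/8$ and $\tau(2/5)=5/4$. The geometric progression of [9] gives the smaller constants $\ln(1/\lambda)$, about $0.405$, $0.511$ and $0.916$.
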